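\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\textbf{Screening a Wishful Thinker}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender wants a wishful receiver to accept rather than reject. She does not know his payoffs, but she can offer a menu of experiments, which he evaluates as wishfully as he evaluates actions. The prior is atomless and his payoffs satisfy a density bound $K$. If the sets of states in which different types gain from accepting are nested, an explicit menu does almost as well as observing his payoffs: at wishfulness $\rho$, the minimax regret is $2K\ln\rho/\rho+O(1/\rho)$. In the linear model with a private baseline payoff, by contrast, every single experiment has worst-case regret $1$, and every menu has worst-case regret at least $1/4$ against Bayesians. Without nestedness the minimax regret does not vanish, and we determine it asymptotically within a factor of two. Regret vanishes again, type by type and barring ties, once the sender learns which action offers the receiver's best-case outcome.
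\end{abstract}

\section{Introduction}

A sender who is unsure of her audience's preferences can ask. An adviser can let a client choose which risks a report will cover, and a physician can let a patient choose among tests. Without transfers, however, it is not clear that asking helps. In the standard linear model with two actions it does not help at all: whatever a menu of experiments achieves, a single experiment achieves too \citep{KMZL}.

\citet{AB} study that model when the receiver is a wishful thinker in the sense of \citet{CL}. They observe that his \emph{baseline payoff}, the part that depends on the state but not on the action, then affects his behavior. They also show that the optimal experiment changes shape when the sender does not know which action offers his best-case outcome. With their two states, the baseline only moves a cutoff belief. With many states it is an entire private function, which determines the scenarios on which the receiver dwells. Wishful thinking thus greatly enlarges what the sender does not know. This paper asks how much that ignorance costs her if she can screen.

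We consider two actions and an atomless prior. The receiver uses the same wishful criterion to choose an experiment and an action, and $\rho$ denotes his degree of wishfulness. His payoff function is private. It is only required to be dispersed across states, in the sense of a density bound $K$, and the set of states in which he gains from accepting must belong to a known family $\G$. The sender's \emph{regret} is the probability of acceptance she loses by not knowing his payoffs.

Our main result, Theorem~\ref{thm:nested}, is that when $\G$ is nested, \emph{asking is asymptotically as good as knowing}. The minimax regret is $2K\ln\rho/\rho+O(1/\rho)$, and the menu that attains this rate uses neither $K$ nor a distribution over types. Both screening and wishfulness are needed. In the linear model, a single experiment has worst-case regret $1$ at every $\rho$, and a menu has worst-case regret at least $1/4$ against a Bayesian (Proposition~\ref{prop:linear}).

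The menu lets the receiver name the states in which he wants accurate advice. In the other states he is almost always told to accept. The more states he names, the more likely the test is to fail altogether. This small risk of failure works as a price. Because a wishful thinker's stakes vary exponentially across states, he pays it for little more than the states that an informed sender would have had to concede anyway.

The obstacle is that a receiver may pick a test meant for someone else and do the opposite of what it recommends. Theorem~\ref{thm:general} quantifies this. Let $\Delta$ be the supremum, over non-nested pairs of sets in $\G$, of the probability that they disagree. Asymptotically, the minimax regret lies between $\Delta/2$ and $\min\{\Delta,1/2\}$, and neither coefficient of $\Delta$ can be improved. Nestedness is therefore necessary as well as sufficient. Finally, Theorem~\ref{thm:motive} shows that one bit removes the obstacle. If the sender is told the best-case action, her regret vanishes against every type without payoff ties, with no nestedness or dispersion assumption. In this sense, the uncertainty that Augias and Barreto single out is the only one that screening cannot overcome.

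\paragraph{Related literature.}
We take the model of beliefs from \citet{CL} and its use in persuasion from \citet{AB}. The latter paper belongs to the literature that extends \citet{KG} to non-Bayesian receivers \citep[see][]{dCZ}, and it considers single experiments.

On screening, \citet{KMZL} and \citet{GS} give conditions under which eliciting a one-dimensional type has no value when there are two actions. \citet{CS} show that with many actions a single experiment may earn only a $1/n$ share of the value of the best menu, where $n$ is the number of types. Proposition~\ref{prop:linear} exhibits a gap of the same kind with two actions. \citet{CMG} compute optimal menus for a known finite type distribution. Our benchmark is more demanding than the best menu, since it is a sender who observes the type.

That benchmark, and the regret criterion, come from \citet{BTXZ}. For single experiments and $n$ states, they show that the minimax regret is at least $1-2/\sqrt n$ for arbitrary utilities and at most $1/e$ for utilities that are monotone in the state. The second bound does not apply here, because a private baseline destroys monotonicity. Their use of opposed types also underlies our lower bound $\Delta/2$. We know of no earlier result in which a one-shot menu of experiments drives this regret to zero uniformly over an infinite-dimensional class of payoffs on which every single experiment fails.

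The conclusion recalls the full surplus extraction of \citet{CM}, but it uses neither transfers nor correlated types. The idea of replacing money by waste is familiar from mechanism design without transfers \citep{HR,CGG}. Here the wasted resource is the reliability of a test, and the amount wasted tends to zero.

\section{Model}

\subsection{Setting}

\paragraph{Actions, states and material payoffs.}
The state $\omega$ lies in a Polish space $\Omega$ and has an atomless common prior $\mu$. Integrals are taken with respect to $\mu$ unless stated otherwise. All sets are measurable and are identified up to null sets. The receiver accepts ($a=1$) or rejects ($a=0$), and the sender's payoff is $a$.

The receiver's private \emph{type} is his payoff function, a bounded measurable map $u\colon\{0,1\}\times\Omega\to\mathbb R$ with $u(1,\omega)\neq u(0,\omega)$ almost surely. His \emph{good} and \emph{bad} states are
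\[
G_u=\{\omega: u(1,\omega)>u(0,\omega)\},\qquad B_u=\Omega\setminus G_u .
\]

\begin{definition}[Regularity]
Let $K\geq1$. A type $u$ is \emph{$K$-regular} if, for every interval $I$ and every $x>0$,
\[
\mu\{\omega\in B_u: u(0,\omega)\in I\}\leq K|I|
\quad\text{and}\quad
\mu\{\omega:|u(1,\omega)-u(0,\omega)|\leq x\}\leq Kx .
\]
\end{definition}

\paragraph{Information, beliefs and behavior.}
An experiment $\sigma$ maps states to distributions over signals. The sender commits to a \emph{menu} of experiments. The receiver picks one experiment $\sigma$, a response $\alpha$ mapping signals to actions, and a subjective belief $\eta$ over state--signal pairs. He maximizes
\begin{equation}\label{eq:wishful}
\int u(\alpha(s),\omega)\,\eta(\mathrm d\omega,\mathrm ds)-\frac1\rho\,C(\eta,\mu\otimes\sigma),
\end{equation}
where $C$ is the Kullback--Leibler divergence, $\mu\otimes\sigma$ is the true joint distribution, and $\rho>0$ is his degree of wishfulness.

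\paragraph{Information design problem.}
Let $V^*(u)$ be the highest probability of acceptance that a sender who knows $u$ can obtain, with ties broken in her favor. The \emph{regret} of a menu against $u$ is $V^*(u)$ minus the true probability that $u$ accepts when offered that menu. For a family $\G$ of subsets of $\Omega$, the minimax regret is
\[
R_\rho(\G,K)=\inf_{\text{menus}}\ \sup\big\{\text{regret against }u:\ u\text{ is $K$-regular and }G_u\in\G\big\}.
\]
Our lower bounds apply to all menus in which optimal choices exist, however ties are broken. For the menus we construct, we show that optimal choices exist and that the upper bounds hold for all of them.

\subsection{Discussion of the assumptions}

Since \citet{AB} have no menus, they do not need to say how the receiver ranks experiments. Criterion~\eqref{eq:wishful} applies their objective to his whole plan. As we show next, it is dynamically consistent: after almost every signal he wants to take the action he planned. It remains an assumption. Our results do not cover, for example, a receiver who ranks experiments soberly while foreseeing that he will act wishfully.

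Regularity says that the receiver is not indifferent among too many bad states, and is seldom nearly indifferent between the actions. Some such condition is needed for a uniform result. Otherwise the types with $u(0,\omega)=0$ and $e^{\rho u(1,\omega)}=1+(\omega-\theta)/2$ would reproduce, at every $\rho$, the Bayesian types of Proposition~\ref{prop:linear}(i) below.

\section{Screening a wishful receiver}

\subsection{Restating the receiver's problem}

For bounded measurable $f$ and a probability measure $P$, the maximum over $\eta$ of $\int f\dd\eta-C(\eta,P)$ is $\ln\int e^f\dd P$ \citep[Proposition~1.4.2]{DE}. The receiver therefore chooses $(\sigma,\alpha)$ to maximize the true expectation of $e^{\rho u}$. In particular, at a Bayesian posterior $\nu$ he maximizes $\int e^{\rho u(a,\cdot)}\dd\nu$, exactly as in \citet{CL} and \citet{AB}. Define
\[
D(\omega)=e^{\rho u(1,\omega)}-e^{\rho u(0,\omega)},\qquad W(\omega)=|D(\omega)|,
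\]
and call $W(\omega)$ his \emph{stake} in state $\omega$.

A pair $(\sigma,\alpha)$ induces a \emph{rule} $q\colon\Omega\to[0,1]$, the probability of acceptance in each state. The sender obtains $\int q$. The receiver maximizes $\int qD$ or, equivalently, minimizes the loss
\[
L(q)=\int|q-\one_{G_u}|\,W=\int D^+-\int qD .
\]
Every menu makes the constant rules $0$ and $1$ available. Whenever $q$ is available, so is its \emph{reversal} $1-q$. The loss without information is
\[
L_0=\min\{L(0),L(1)\},\qquad\text{where } L(0)=\int_{G_u}W,\quad L(1)=\int_{B_u}W .
\]
A \emph{test} is an experiment whose signals are the two recommendations. We identify it with the rule obtained by obeying it. Note that $\int qD\geq0$ implies $V^*(u)\geq\int q$, since the receiver is then willing to accept when the test $q$ tells him to.

\subsection{Two benchmarks in the linear model}

In the \emph{linear model}, $\mu$ is uniform on $[0,1]$ and
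\[
u(a,\omega)=a(\omega-\theta)+b(\omega),
\]
where the threshold $\theta$ and the baseline $b$ are both private. The specification of \citet{AB} is $b(\omega)=\gamma\theta(1-\omega)$ with $\gamma\in\{0,1\}$. Types with $\gamma=1$ and $\theta>0$ are regular with $K=\max\{2,1/\theta\}$. Types with $\gamma=0$ and $0<\theta<1$ are not regular. They are covered by Theorem~\ref{thm:motive}, but not by Theorems~\ref{thm:nested} and~\ref{thm:general}.

\begin{proposition}\label{prop:linear}
In the linear model:
\begin{enumerate}
\item[(i)] If the receiver is Bayesian, every menu has worst-case regret at least $1/4$.
\item[(ii)] For every $\rho>0$, every single experiment has worst-case regret $1$ against the $2$-regular wishful types. Moreover, for every $\varepsilon>0$ there is a fixed finite set of such types against which, for all large $\rho$, every single experiment has average regret at least $1-\varepsilon$.
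\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:linear}.\end{proof}

In part (ii), each type hopes for a different good state, and the hope of a less demanding type is a state in which the more demanding types most want to reject. A message that is sent mostly in low states can then persuade at most one type. For a sender who cannot ask, wishful thinking can make private information maximally costly.

\subsection{A menu of tests}\label{sec:menu}

Let $\rho>4$ and $\delta=1/\rho$. The receiver reports three objects: a set $G$ of states he calls good, a set $S$ of states he wants \emph{covered}, and a \emph{fallback} action $c\in\{0,1\}$. He then receives the test
\begin{equation}\label{eq:test}
q_{G,S,c}=\big(1-\delta\mu(S)\big)\,t_{G,S}+\delta\mu(S)\,c,
\qquad t_{G,S}=\one_{G\cap S}+r\,\one_{\Omega\setminus S},
\end{equation}
where $r=1-2\delta$. With probability $\delta\mu(S)$ the test fails and recommends $c$ whatever the state. Otherwise it recommends the action he asked for in covered states, and recommends acceptance with probability $r$ in the others. He is not told whether it has failed.

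For $m_0\in[0,1]$, let $\M(\G,m_0)$ be the menu of all tests \eqref{eq:test} with $G\in\G$ and $\mu(S)\geq m_0$.

\begin{definition}[Crossing]
Two sets $G,G'$ \emph{cross} if $G\setminus G'$ and $G'\setminus G$ both have positive probability. The family $\G$ is \emph{nested} if no two of its members cross. Its \emph{crossing diameter} is
\[
\Delta(\G)=\sup\{\mu(G\triangle G'): G,G'\in\G\text{ cross}\},
\]
with $\Delta(\G)=0$ if $\G$ is nested.
\end{definition}

The good sets $(\theta,1]$ of the linear model are nested, whatever the baselines.

\subsection{Main results}

Write $\varepsilon_\rho=(2K\ln\rho+2K+4)/\rho$.

\begin{theorem}[Nested good sets]\label{thm:nested}
Let $\G$ be nested and $\rho>4$.
\begin{enumerate}
\item[(i)] For every $K\geq1$, the menu $\M(\G,0)$ has regret at most $\varepsilon_\rho$ against every $K$-regular type with $G_u\in\G$. Its regret also tends to $0$ as $\rho\to\infty$ against every type with $G_u\in\G$ for which the distribution of $u(0,\cdot)$ on $B_u$ has no atoms.
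\item[(ii)] If $\G$ contains a set of probability strictly between $0$ and $1$, then for every fixed $K\geq1$, as $\rho\to\infty$,
\[
R_\rho(\G,K)=\frac{2K\ln\rho}{\rho}+O\!\left(\frac1\rho\right).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:nested}.\end{proof}

To see why the menu works, compare two thresholds. Coverage costs the receiver about $\delta L_0$ per unit of probability, so he covers a bad state only if his stake there exceeds $\delta L_0$. A sender who knew his type would have to let him reject in almost all bad states where his stake exceeds $L_0/\delta$. The regret comes from the states in between. The two thresholds differ by a factor $\rho^2$, which for a Bayesian would typically leave almost every bad state in between. But a wishful thinker's stake in a bad state is roughly $e^{\rho u(0,\omega)}$. The factor $\rho^2$ then corresponds to a payoff interval of length $2\ln\rho/\rho$, whose probability is at most $2K\ln\rho/\rho$.

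Nestedness ensures that he obeys. If he reports $G$ and reverses the test, coverage helps him only on $G\triangle G_u$. When the two sets are nested, these states are all good or all bad for him, so he remains exposed to noise on the whole of the other side. It is cheaper to buy full coverage and obey. When sets cross, this argument fails, and so does its conclusion.

\begin{theorem}[Arbitrary good sets]\label{thm:general}
For every nonempty family $\G$, every $K\geq1$ and every $\rho>4$,
\[
\frac{\Delta(\G)}2\ \leq\ R_\rho(\G,K)\ \leq\ \min\Big\{\Delta(\G),\frac12\Big\}+\varepsilon_\rho .
\]
Neither coefficient of $\Delta(\G)$ can be improved. The bounds meet in the limit when $\Delta(\G)=1$, and for every $d\in(0,1)$ there is a family with $\Delta(\G)\leq d$ and $R_\rho(\G,K)\geq d(1-d)/(1+d)$ for all $\rho$ and $K$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

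The upper bound $\Delta(\G)$ comes from compulsory coverage. If the receiver must cover a set of probability slightly above $\Delta(\G)$, then reversing a crossing report wastes part of that coverage, and he does better by spending it truthfully on his highest stakes. We do not determine the exact limit for every family, but we do for a natural class.

\begin{corollary}[One attribute or several]
Let $\mu$ be uniform on $[0,1]^n$ and let $\G$ consist of all upper sets for the coordinatewise order. For every $K\geq1$, as $\rho\to\infty$, $R_\rho(\G,K)$ tends to $0$ if $n=1$ and to $1/2$ if $n\geq2$.
\end{corollary}
\begin{proof}
For $n=1$ the family is nested. For $n\geq2$ and $x\in(0,1)$, the sets $\{\omega_1>x\}$ and $\{\omega_2>1-x\}$ cross and disagree with probability at least $(1-x)^2$. Hence $\Delta(\G)=1$.
\end{proof}

Following \citet{AB}, call $a$ the \emph{best-case action} if it offers the highest payoff, that is, if $\esssup u(a,\cdot)>\esssup u(1-a,\cdot)$. The lower bound $\Delta(\G)/2$ uses two types who dwell on the same states but have opposite best-case actions. Our last result shows that this one bit is all the sender lacks. Let $h_u=\esssup_{G_u}u(1,\cdot)$, with $h_u=-\infty$ if $G_u$ is null. Say that $u$ has \emph{no ties} if it has a best-case action and $u(0,\omega)\neq h_u$ almost surely.

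\begin{theorem}[Known best-case action]\label{thm:motive}
There are two menus $\M^0_\rho$ and $\M^1_\rho$, depending only on $\rho$ and $\mu$, with the following property. If $u$ has no ties and its best-case action is $a$, the regret of $\M^a_\rho$ against $u$ tends to $0$ as $\rho\to\infty$. If $u$ is also $K$-regular, this regret is at most $\varepsilon_\rho$ for all $\rho$ above a threshold that depends on $u$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:motive}.\end{proof}

Here $G_u$ is unrestricted and payoffs may be step functions. The theorem therefore also covers generic payoffs on finite state spaces, by representing each state as a cell of $\Omega$.

\clearpage
\appendix
\begin{center}\Large\textbf{Mathematical Appendix}\end{center}

\section{Proof of Proposition~\ref{prop:linear}}\label{app:linear}

\paragraph{Part (i).}
The baseline is irrelevant to a Bayesian. Let $q_\theta$ be the rule chosen at threshold $\theta$, and let $U(\theta)=\int q_\theta(\omega)(\omega-\theta)\dd\omega$. As a maximum of affine functions, $U$ is convex and Lipschitz, with subgradient $-\int q_\theta$. We have $U(1)=0$, and the full-information payoff gives $U(1/2)\leq1/8$. Hence $\int_{1/2}^1(\int q_\theta)\dd\theta\leq1/8$.

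A sender who knows $\theta\geq1/2$ obtains $2(1-\theta)$ by revealing whether $\omega\geq2\theta-1$. This integrates to $1/4$ over $[1/2,1]$. The average regret on that interval is therefore at least $1/4$.

\paragraph{Part (ii).}
Fix $x\in(0,1/6)$, an integer $n\geq1$ and $M\geq1$. For $j=1,\dots,n$, put
\[
h=\frac{x}{3n},\quad \theta_j=1-x+3h(j-1),\quad H_j=[\theta_j+h,\theta_j+2h],\quad T=[0,1-2x].
\]
Type $j$ has threshold $\theta_j$ and baseline $b_j(\omega)=\omega+Mk_j(\omega)$. Here $k_j$ equals $1$ on $T$, $2$ on $H_j$, $4$ on $\bigcup_{i<j}H_i$, and $0$ elsewhere. These types are $2$-regular.

Let $\Lambda=e^{\rho M}$, $c_1=1-e^{-\rho h}$ and $c_2=e^{2\rho}$. Since $D_j=\Lambda^{k_j}e^{\rho\omega}(e^{\rho(\omega-\theta_j)}-1)$, we have $|D_j|\leq c_2\Lambda^{k_j}$ everywhere and $|D_j|\geq c_1\Lambda^{k_j}$ on $T\cup\bigcup_{i\leq j}H_i$. Suppose that
\begin{equation}\label{eq:Lambda}
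\Lambda>\frac{4c_2^2}{c_1^2h}.
\end{equation}
This holds for any given $\rho$ if $M$ is large, and for $M=5$ if $\rho$ is large. Then $\int_{T\cup H_j}D_j\geq c_1h\Lambda^2-c_2\Lambda>0$, so $V^*\geq1-2x$ for each type.

Consider a posterior $\nu$ with $\nu(T)\geq1/2$. If type $i$ accepts at $\nu$, then
\[
0\leq\int D_i\dd\nu\leq c_2\Lambda^2\nu(H_i)+c_2-c_1\Lambda/2,
\]
so $\nu(H_i)\geq c_1/(4c_2\Lambda)$ by \eqref{eq:Lambda}. For $j>i$ it follows that
\[
\int D_j\dd\nu\leq c_2\Lambda^2-c_1\Lambda^4\nu(H_i)\leq c_2\Lambda^2-\frac{c_1^2\Lambda^3}{4c_2}<0 .
\]
Thus at most one type accepts at $\nu$. Under any experiment, $\nu(\Omega\setminus T)$ has mean $2x$, so $\nu(T)<1/2$ has probability at most $4x$. The average regret is therefore at least $1-6x-1/n$, which can be made arbitrarily close to $1$. \qed

\section{Proof of Theorem~\ref{thm:nested}}\label{app:nested}

\subsection{Preliminaries}

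If $L_0=0$, then $\one_{G_u}$ is almost surely constant. It is then the only optimal rule under every menu, and regret is zero. In all proofs of upper bounds we therefore assume $L_0>0$. Recall that $\delta=1/\rho<1/4$, and define
\[
Q_0=\mu\big(B_u\cap\{\delta L_0\leq W\leq L_0/\delta\}\big),\qquad
Q=\sup_{y>0}\mu\big(B_u\cap\{y\leq W\leq y/\delta^2\}\big).
\]
Clearly $Q_0\leq Q$.

\begin{lemma}[Stakes are dispersed]\label{lem:Q}
If $u$ is $K$-regular, then $Q\leq\varepsilon_\rho-4\delta$. If the distribution of $u(0,\cdot)$ on $B_u$ has no atoms, then $Q\to0$ as $\rho\to\infty$.
\end{lemma}
\begin{proof}
In a bad state with $u(0,\omega)-u(1,\omega)>1/\rho$, we have $\rho u(0,\omega)-1\leq\ln W(\omega)\leq\rho u(0,\omega)$. Hence
\[
Q\leq\mu\{|u(1,\cdot)-u(0,\cdot)|\leq1/\rho\}+\sup_{|I|\leq(1+2\ln\rho)/\rho}\mu\big(B_u\cap\{u(0,\cdot)\in I\}\big),
\]
where $I$ ranges over intervals. Under regularity the right side is at most $(2K+2K\ln\rho)/\rho$. Without atoms both terms tend to zero, the second because a continuous distribution function is uniformly continuous.
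\end{proof}

The next lemma allows any $r\in(0,1-\delta]$ in \eqref{eq:test}, since we will also use $r=1/2$.

\begin{lemma}[An obedient receiver covers few bad states]\label{lem:price}
Let $q=q_{G,S,c}$ with $\mu(S)\geq m_0$. Suppose that $L(q)\leq\delta L_0$, and that $L(q)\leq L(q_{G,S',c})$ for all $S'\subset S$ with $\mu(S')\geq m_0$. Then
\[
\int q\ \geq\ (1-\delta)\,r\,\big(V^*(u)-\max\{m_0,Q_0+\delta\}\big)^+ .
\]
In particular, if $r=1-2\delta$, then $V^*(u)-\int q\leq\max\{m_0,Q_0+\delta\}+3\delta$.
\end{lemma}
\begin{proof}
Let $X=B_u\cap\{W>L_0/\delta\}$. An optimal response $p$ to any experiment satisfies $L_0\geq L(p)\geq(L_0/\delta)\int_Xp$. Therefore
\begin{equation}\label{eq:informed}
V^*(u)\leq1-\mu(X)+\delta .
\end{equation}

Write $m=\mu(S)$, $t=t_{G,S}$ and $N=S\setminus G$. Since $q\geq(1-\delta)r$ outside $N$, it suffices to show that
\begin{equation}\label{eq:N}
1-\mu(N)\geq V^*(u)-\max\{m_0,Q_0+\delta\}.
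\end{equation}
This is clear if $m=m_0$, so let $m>m_0$. As $L$ is affine,
\[
L(q)=(1-\delta m)L(t)+\delta mL(c).
\]
Since $L(c)\geq L_0>L(q)$, we get $L(t)\leq L(q)\leq\delta L_0$, and so $L(c)-L(t)\geq(1-\delta)L_0$.

Take $E\subset N$ with $0<\mu(E)\leq m-m_0$. Removing $E$ from $S$ replaces $t$ by $t+r\one_E$, so
\[
0\leq L(q_{G,S\setminus E,c})-L(q)=-\big(1-\delta m+\delta\mu(E)\big)\,r\int_ED-\delta\mu(E)\big(L(c)-L(t)\big).
\]
Because $r\leq1-\delta$, this gives $-\int_ED\geq\delta L_0\,\mu(E)$. The prior is atomless and $E$ is arbitrary, so $D\leq-\delta L_0$ almost everywhere on $N$. Hence $\mu(N)\leq Q_0+\mu(X)$, and \eqref{eq:informed} gives \eqref{eq:N}. The last claim follows from $(1-\delta)(1-2\delta)\geq1-3\delta$.
\end{proof}

\begin{lemma}[The receiver obeys]\label{lem:obey}
Let $r=1-2\delta$, $m_0\in[0,1]$ and $G_u\in\G$. Suppose that $\G$ is nested or that $m_0\geq\Delta(\G)+Q+\delta$. Then the receiver has an optimal choice in $\M(\G,m_0)$. In every optimal choice he obeys the test, and his loss is at most $\delta L_0$.
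\end{lemma}
\begin{proof}
He can obey a test, ignore it or reverse it.

\emph{Obeying or ignoring.} Replacing $G$ by $G_u$ weakly lowers the loss from obeying. The loss $L(q_{G_u,S,c})$ is a continuous function of $(\mu(S),\int_SD^+,\int_SD^-)$. By Lyapunov's theorem, the range of this atomless vector measure is compact. The loss from obeying therefore attains a minimum $\ell$ on the menu. Full coverage gives $L(q_{G_u,\Omega,c})=\delta L(c)$, so $\ell\leq\delta L_0$. Ignoring a test gives a loss of at least $L_0>\ell$.

It remains to show that reversing any test $q_{G,S,c}$ gives a loss above $\ell$. With $m=\mu(S)$ and $t=t_{G,S}$, this loss is
\begin{equation}\label{eq:reverse}
(1-\delta m)L(1-t)+\delta mL(1-c).
\end{equation}
Let $Z=S\cap(G\triangle G_u)$. The error probability $|1-t-\one_{G_u}|$ equals $0$ on $Z$, $1$ on $S\setminus Z$, $1-2\delta$ on $G_u\setminus S$, and $2\delta$ on $B_u\setminus S$. Hence
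\begin{equation}\label{eq:errors}
L(1-t)\geq(1-2\delta)\int_{G_u\setminus Z}W+2\delta\int_{B_u\setminus Z}W .
\end{equation}

\emph{Reversing when $G$ and $G_u$ do not cross.} Then $Z\subset G_u$ or $Z\subset B_u$, so one of the two integrals in \eqref{eq:errors} is at least $L_0$. Thus $L(1-t)\geq2\delta L_0$, and \eqref{eq:reverse} is at least $2\delta L_0>\ell$.

\emph{Reversing when they cross.} Then $\mu(Z)\leq\Delta(\G)\leq m-Q-\delta$. Let $E=B_u\setminus Z$. We claim that there is $T\subset E$ with
\[
\mu(T)\leq Q+\delta\qquad\text{and}\qquad\int_{E\setminus T}W\leq\delta\int_EW .
\]
If $\mu(E)\leq Q+\delta$, take $T=E$. Otherwise take $T$ of probability $Q+\delta$ and $y>0$ such that $W\geq y$ on $T$ and $W\leq y$ on $E\setminus T$. By the definition of $Q$, we have $W>y/\delta^2$ on a part of $T$ of probability at least $\delta$. Hence $\int_EW\geq y/\delta$, while $\int_{E\setminus T}W\leq y$. This proves the claim.

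Choose $S'\supset Z\cup T$ with $\mu(S')=m$. Then
\[
L(t_{G_u,S'})\leq2\delta\int_{G_u\setminus Z}W+\delta\int_{B_u\setminus Z}W<L(1-t).
\]
The last inequality follows from \eqref{eq:errors}, and it is strict because $\delta<1/4$, $\mu(Z)<1$ and $W>0$ almost everywhere. So \eqref{eq:reverse} exceeds $L(q_{G_u,S',1-c})\geq\ell$.
\end{proof}

\subsection{The upper bound}

By Lemma~\ref{lem:obey}, every optimal choice in $\M(\G,0)$ satisfies the hypotheses of Lemma~\ref{lem:price} with $m_0=0$. The regret is thus at most $Q+4\delta$, and Lemma~\ref{lem:Q} gives part (i).

\subsection{The lower bound}

Fix $G\in\G$ with $g=\mu(G)\in(0,1)$, and let $B=\Omega\setminus G$. Let $z\colon B\to[0,1-g]$ carry the restriction of $\mu$ to Lebesgue measure. Put $\lambda=\rho/K$ and $J=\lfloor\lambda(1-g)\rfloor$, with $\rho$ large enough that $J\geq1$.

For $j=0,\dots,J$, define a type with good set $G$ as follows. The better action pays $z/K$ on $B$ and $\rho^{-1}\ln(e^j/(\lambda g))$ on $G$. The other action pays $1$ less. This type is $K$-regular. Up to the factor $1-e^{-\rho}$, its function $D$ equals $e^j/(\lambda g)$ on $G$ and $-e^{\lambda z}$ on $B$. Pooling $G$ with $\{z\leq j/\lambda\}$ shows that $V^*\geq g+j/\lambda$.

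Take a menu with regret at most $R$ against these types, and let $q_j$ be the rule of type $j$. Define
\[
y_j=\frac1g\int_Gq_j,\qquad x_j=\int_Bq_j,\qquad c_j=\lambda e^{-j}\int_Bq_je^{\lambda z},\qquad s_j=c_j+e^{-j}.
\]
For given $x_j$, the last integral is smallest when $q_j$ is concentrated on the lowest values of $z$. Hence $e^jc_j\geq e^{\lambda x_j}-1$, that is, $x_j\leq(j+\ln s_j)/\lambda$. It follows that
\begin{equation}\label{eq:regretj}
R\geq g(1-y_j)-\frac{\ln s_j}{\lambda}.
\end{equation}

Type $0$ can always reject, so $c_0\leq y_0\leq1$. Type $j\geq1$ can use $q_{j-1}$, so $c_j-c_{j-1}/e\leq y_j-y_{j-1}$. Multiply by $j$ and sum over $j=1,\dots,J$. Using $j-(j+1)/e\geq j/4$, we obtain
\[
\frac14\sum_{j=1}^Jjc_j-\frac1e\ \leq\ \sum_{j=0}^{J-1}(y_J-y_j)\ \leq\ 1+\sum_{j=1}^J(1-y_j).
\]
Since $\sum_{j\geq1}je^{-j}<1$, this gives $\sum_{j=1}^J(1-y_j)\geq\frac14\sum_{j=1}^Jjs_j-2$. Now sum \eqref{eq:regretj} and apply $v\geq\ln v$ to $v=\lambda gjs_j/4$:
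\[
JR\ \geq\ \frac1\lambda\sum_{j=1}^J\Big(\frac{\lambda gjs_j}{4}-\ln s_j\Big)-2\ \geq\ \frac1\lambda\sum_{j=1}^J\ln\frac{\lambda gj}{4}-2 .
\]
As $J!\geq(J/e)^J$, we conclude that
\[
R\geq\frac1\lambda\ln\frac{\lambda gJ}{4e}-\frac2J=\frac{2K\ln\rho}{\rho}-O\!\left(\frac1\rho\right).
\]
Together with part (i), this proves part (ii). \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\subsection{The upper bounds}

Let $m_0=\Delta(\G)+\varepsilon_\rho-3\delta$. If $m_0>1$, the bound $\Delta(\G)+\varepsilon_\rho$ is trivial. Otherwise, Lemma~\ref{lem:Q} gives $m_0\geq\Delta(\G)+Q+\delta$ for every $K$-regular type. By Lemmas~\ref{lem:obey} and~\ref{lem:price}, the regret of $\M(\G,m_0)$ is at most $m_0+3\delta=\Delta(\G)+\varepsilon_\rho$.

For the bound $1/2+\varepsilon_\rho$, offer all tests \eqref{eq:test} with $r=1/2$ and no restriction on $(G,S,c)$. Now $1-q_{G,S,c}=q_{\Omega\setminus G,S,1-c}$, so reversal creates no new rule. The first step in the proof of Lemma~\ref{lem:obey} shows that optimal rules exist, and that each is a test of the menu with loss at most $\delta L_0$. Lemma~\ref{lem:price} gives $\int q\geq(V^*(u)-Q-2\delta)/2$. The regret is at most $1/2+Q/2+\delta\leq1/2+\varepsilon_\rho$.

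\subsection{The lower bound}

Let $G,G'\in\G$ cross, and put $H=G\triangle G'$. Fix $x>0$, and choose $T\subset G\setminus G'$ and $T'\subset G'\setminus G$ with probabilities in $(0,x]$. Let $z\colon\Omega\to[0,1]$ be uniformly distributed. For $M\geq1$, let $w$ equal $z+M$ on $T\cup T'$, $z$ on the rest of $H$, and $z-M$ outside $H$. The distribution of $w$ has density at most $1$. Fix $0<\tau<\min\{e^{-2\rho},e^{-\rho}-e^{-2\rho}\}$.

Type $u$ has good set $G$. His better action pays $w$ and his worse action pays $w-2$. Type $u'$ has good set $G'$. His better action pays $w$ and his worse action pays
\[
\frac1\rho\ln\Big(e^{\rho(w-2)}-\tau\one_{G\setminus G'}+\tau\one_{G'\setminus G}\Big).
\]
Since $w\geq0$ on $H$, this payoff is well defined, bounded and at most $w-1$. Both types are $1$-regular. Their functions $D$ and $D'$ satisfy
\[
D+D'=-\tau\ \text{ on }H,\qquad |D+D'|\leq2e^{\rho(1-M)}\ \text{ outside }H .
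\]
For large $M$ we have $\int_{\Omega\setminus T'}D>0$ and $\int_{\Omega\setminus T}D'>0$, so $V^*\geq1-x$ for both types.

Let $q,q'$ be their rules under some menu, and put $f=q+q'-1$. Each type can reverse the other's rule, so $\int fD\geq0$ and $\int fD'\geq0$. Adding these gives $\tau\int_Hf\leq2e^{\rho(1-M)}$. Hence
\[
\int q+\int q'=1+\int f\leq2-\mu(H)+\frac{2e^{\rho(1-M)}}{\tau}.
\]
Against one of the two types, the regret is at least $\mu(H)/2-x-e^{\rho(1-M)}/\tau$. Let $M\to\infty$, then $x\to0$, and take the supremum over crossing pairs.

\subsection{Sharpness of the upper bound}

Fix $G_0$ with $\mu(G_0)=1/2$ and let $\G=\{G:\mu(G\triangle G_0)\leq d/2\}$. Then $\Delta(\G)\leq d$. Take a menu with worst-case regret $R$. We construct a type who almost always accepts on a set of probability about $d$, and then consider his mirror image.

\paragraph{Reduction to finitely many cells.}
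For a large even $n$, split each of $G_0$ and $\Omega\setminus G_0$ into $n/2$ cells of probability $1/n$, with cell $1$ inside $G_0$ and cell $2$ outside. Let $P\subset[0,1]^n$ be the closure of the set of vectors of cell averages of available rules. Put $F(x)=\arg\max_{p\in P}x\cdot p$. The correspondence $F$ is upper hemicontinuous with compact values. By reversal, $F(-x)=\{1-p:p\in F(x)\}$.

Call $x\in\mathbb R^n$ \emph{admissible} if $(x_1,x_2)=\pm(e^\rho,-1)$, $\sum_{i\geq3}|x_i|<1$, and the absolute values of any two nonzero coordinates differ by a factor of at least $e^\rho$.

If $x$ is admissible and has no zero coordinate, some $1$-regular type has $D=x_i$ on each cell $i$. To see this, on a cell with $x_i>0$ use suitable constant payoffs that differ by $1$. On a cell with $x_i<0$, let $s$ be uniformly distributed on $[1/n,2/n]$, and set
\[
e^{\rho u(0,\cdot)}=|x_i|e^{\rho s},\qquad e^{\rho u(1,\cdot)}=|x_i|(e^{\rho s}-1).
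\]
These payoffs differ by at least $1$ once $1-e^{-2\rho/n}\leq e^{-\rho}$. The ranges of $u(0,\cdot)$ on different bad cells are disjoint, and its density on each is $1$. The cell averages of this type's rule lie in $F(x)$. Pooling all cells except the bad one among cells $1$ and $2$ shows that $V^*\geq1-1/n$.

A \emph{completion} of an admissible $x$ is an admissible vector obtained by replacing its zero coordinates with numbers that are positive inside $G_0$ and negative outside. There are completions arbitrarily close to $x$.

\paragraph{Selecting cells.}
Let $k=\lfloor dn/2\rfloor-2$ and $\xi=2(R+2/n)/(1-d)$. Start from $x=(e^\rho,-1,0,\dots,0)$. We select $k$ further cells inside $G_0$ and $k$ outside, one at a time, giving each a positive coordinate. We maintain the following property:
\begin{equation}\label{eq:invariant}
p_i>1-\xi\quad\text{for every selected cell $i$ and every }p\in F(x).
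\end{equation}

At each stage the completions of $x$ have good sets in $\G$, so these types accept with probability at least $1-R-1/n$. Letting them tend to $x$ yields $p\in F(x)$ with $\sum_i(1-p_i)\leq nR+1$. Each half of $\Omega$ contains at least $n(1-d)/2$ cells whose coordinate is still zero. In either half, one of these cells, say $i$, therefore has $p_i>1-\xi$.

Select this cell, and let $x'$ be $x$ with a small positive $i$th coordinate. For $p'\in F(x')$, the inequalities $x'\cdot p'\geq x'\cdot p$ and $x\cdot p\geq x\cdot p'$ give $p'_i\geq p_i>1-\xi$. If the new coordinate is small enough, then $x'$ is admissible, and upper hemicontinuity preserves \eqref{eq:invariant} for the cells selected earlier. Replace $x$ by $x'$ and continue.

\paragraph{The mirror image.}
At the end, every $p\in F(-x)$ has $p_i<\xi$ on the $2k$ selected cells. By upper hemicontinuity, the same holds for a completion close enough to $-x$. Its good set differs from $G_0$ on $k+2$ cells, so it belongs to $\G$. Hence $R\geq(2k/n)(1-\xi)-1/n$. Letting $n\to\infty$ gives
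\[
R\geq d\Big(1-\frac{2R}{1-d}\Big),
\]
that is, $R\geq d(1-d)/(1+d)$. \qed

\section{Proof of Theorem~\ref{thm:motive}}\label{app:motive}

We use the fact that $\rho^{-1}\ln\int e^{\rho u(a,\cdot)}\to\esssup u(a,\cdot)$ as $\rho\to\infty$.

Let $\M^1_\rho$ contain only the uninformative experiment. If the best-case action is $1$, then $\int D>0$ for large $\rho$. The receiver always accepts and the regret is zero.

Let $\M^0_\rho$ consist of the tests $q_{G,S,0}$ with $r=1-2\delta$, arbitrary $G$, and $\mu(S)\geq\delta$. Suppose that the best-case action is $0$. We may assume $\mu(G_u)>0$, since otherwise $L_0=0$. We have
\[
L(0)\leq\int e^{\rho u(1,\cdot)},\qquad L(1)\geq\int e^{\rho u(0,\cdot)}-\int e^{\rho u(1,\cdot)},
\]
so $L(0)/L(1)$ tends to zero exponentially. For large $\rho$, therefore, $L_0=L(0)<\delta L(1)$.

As in the first step of Lemma~\ref{lem:obey}, the loss from obeying attains a minimum, which is at most $L(q_{G_u,\Omega,0})=\delta L_0$, and ignoring the test is worse. By \eqref{eq:reverse}, reversing a test gives a loss of at least $\delta^2L(1)>\delta L_0$. So the receiver obeys, and Lemma~\ref{lem:price} with $m_0=\delta$ bounds the regret by $Q_0+4\delta$. For a $K$-regular type this is at most $\varepsilon_\rho$, by Lemma~\ref{lem:Q}.

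It remains to show that $Q_0\to0$ without regularity. We have $L(0)\leq e^{\rho h_u}$. For each $x>0$, there are $y>0$ and a set of positive probability on which $u(1,\cdot)>h_u-x$ and $u(1,\cdot)-u(0,\cdot)>y$. Hence $\rho^{-1}\ln L_0\to h_u$. At almost every bad state, $\rho^{-1}\ln W(\omega)\to u(0,\omega)\neq h_u$. Since $\rho^{-1}\ln\delta\to0$, such a state eventually leaves the band $\{\delta L_0\leq W\leq L_0/\delta\}$. Dominated convergence gives $Q_0\to0$. \qed

\end{document}
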